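# Data-Driven Reachability Analysis Using Distance Profiles: An Approximation Scheme for Euclidean Lipschitz Systems in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing tight guaranteed reachable sets of an unknown discrete-time system from $T$ noisy transitions. The dynamics have a known Euclidean Lipschitz bound, and the noise, initial and input sets are Euclidean balls. These data determine a tightest possible set propagation, and gridding it takes time exponential in the dimension. We give a deterministic algorithm whose running time is polynomial in the dimension, the horizon and the data size for every fixed $\eta>0$. At every time step, its output contains the tightest propagation and lies inside the tightest propagation for Lipschitz and noise bounds enlarged by the factor $1+\eta$. The same construction finds invariant sets and safe controllers for bounded polytopic constraints. The dependence on the data is $T^{O(1/\eta^2)}$, and this order of the exponent is optimal under the Gap Exponential Time Hypothesis. Unless P = NP, no such scheme exists for the maximum norm, for general zonotopic initial sets, or for the exact union of the reachable sets of all consistent time-invariant models.

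**Keywords:** Reachability analysis, data-driven methods, Lipschitz systems, computational complexity.

## 1. Introduction

A guaranteed reachable set is useful only if it is both tight and affordable. Alanwar et al. (2021) showed how to over-approximate reachable sets directly from noisy data, using matrix zonotopes for linear systems and a linearization with a bounded remainder for Lipschitz systems. Their nonlinear guarantee needs the covering radius of the data in the unknown reachable set. They point out that this radius is difficult to compute, and their experiment omits the corresponding term. Neither that work nor its extension (Alanwar et al., 2023) bounds the gap between the computed sets and the best that the data allow. We ask whether this gap can be closed efficiently.

Pointwise bounds on a Lipschitz function from noisy samples are classical (Milanese and Novara, 2004). Propagating them leads to a trade-off. Zonotope and interval methods (Alanwar et al., 2023; Djeumou et al., 2020) are fast, but they enlarge the set at every step. Grid and subdivision methods (Choi et al., 2025; Strong et al., 2025) can be refined, but their cost is exponential in the state dimension. The same is true of grid-based symbolic models (Reissig et al., 2017), which are complete up to a small perturbation of the dynamics (Liu, 2017). Exponential lower bounds are known for the number of *samples* (Liu et al., 2026). They leave open how much *computation* is needed to exploit the samples at hand.

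We show that polynomial computation suffices. The data constrain the successor of a state only through its distances to the samples. In Euclidean space, these distances form only polynomially many patterns at a fixed relative accuracy, whatever the dimension. We use the patterns as the states of a finite model. Deciding its transitions is a nonconvex problem, which we solve to the required accuracy by semidefinite programming. In the spirit of Ben-Tal and Nemirovski (2002), we measure conservatism by the factor by which the uncertainty bounds must be enlarged to account for the output.

Our contributions are the following.

- For Euclidean Lipschitz bounds and ball-shaped noise, initial and input sets, we compute the tightest set propagation up to a factor $1+\eta$ in the Lipschitz and noise bounds. The factor is the same for all horizons. The running time is $T^{O(1/\eta^2)}$ times a fixed polynomial in the input length (Theorem 1).
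- For a bounded polytopic safe set, we find an invariant set, or a safe state feedback, whenever an invariant or controlled invariant set of any shape exists for the enlarged bounds (Theorem 2).
- Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent cannot be reduced to $o(1/\eta^2)$ (Theorem 3). Three natural variants admit no approximation scheme unless P = NP (Theorem 4).

To our knowledge, no earlier method for this problem combines arbitrarily small conservatism with a running time polynomial in the dimension. These are complexity results. The exponent is large, and we do not claim a practical implementation.

Three tools come from other fields. The covering argument in Lemma 2 is the perceptron argument of Zhang (2002); see Alon and Klartag (2017) for related bounds. The lifting in Lemma 3 is used in sensor network localization (So and Ye, 2007). Rounding along a random sign vector is used for dispersion problems by Haines et al. (2013).

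Section 2 states the problem. Section 3 presents the reachability algorithm, and Section 4 treats safety over an infinite horizon. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

Norms are Euclidean unless stated otherwise, $B(c,r)$ is a closed ball, and inequalities between vectors are entrywise. We first introduce our set representation.

**Definition 1 (Tether set).** Consider a graph with free nodes $p_0,\dots,p_J$ and further nodes fixed at given points of $\mathbb R^n$. Each edge $e$ has a bound $\ell_e>0$, and each free node is joined by a path to a fixed node. The tether set $\mathcal K$ consists of the positions of $p_0$ over all placements of the free nodes in $\mathbb R^n$ in which each edge $e$ has length at most $\ell_e$. We write $\mathcal K^\kappa$ for the set obtained by multiplying all bounds by $\kappa$.

A tether set is convex and is described by second-order cone constraints. A ball of positive radius is a tether set with one edge.

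We consider the system

$$x(k+1)=f(x(k),u(k))+w(k),\qquad x(0)\in\mathcal X_0\subset\mathbb R^n,\quad u(k)\in\mathcal U_k\subset\mathbb R^m, \tag{1}$$

whose reachable set at time $k$ is $\mathcal R_k$. The map $f$ is unknown. We are given $T\ge2$ transitions $(x_i,u_i,y_i)$ from any number of trajectories, where $y_i$ is the successor of $z_i=(x_i,u_i)$.

**Assumption 1.** The map $f$ is $L$-Lipschitz, and $\|w\|\le\varepsilon$ both in the data and in (1). The numbers $L,\varepsilon>0$ are known.

**Assumption 2.** The sets $\mathcal X_0$ and $\mathcal U_k$ are balls, possibly of radius zero.

We assume no rank, density or distributional condition on the data. For $\kappa\ge1$, let $\mathcal M^\kappa$ be the set of $\kappa L$-Lipschitz maps $g:\mathbb R^{n+m}\to\mathbb R^n$ with $\|g(z_i)-y_i\|\le\kappa\varepsilon$ for all $i$. The possible successors of $z$ form the set

$$\Phi^\kappa(z)=\{g(z)+w \mid g\in\mathcal M^\kappa,\ \|w\|\le\kappa\varepsilon\}.$$

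**Definition 2 (Tightest propagation).** Let $\mathcal P_0^\kappa=\mathcal X_0$ and $\mathcal P_{k+1}^\kappa=\Phi^\kappa(\mathcal P_k^\kappa\times\mathcal U_k)$.

Clearly $\mathcal R_k\subseteq\mathcal P^1_k$. By induction, any recursion that encloses the image of its current set under all consistent models and noises also contains $\mathcal P_k^1$. Our goal is to compute sets between $\mathcal P_k^1$ and $\mathcal P_k^{1+\eta}$ for $k\le N$ and a given rational $\eta\in(0,1]$.

All input numbers are rational, and $\Lambda$ denotes the input length with $N$ written in unary. We use two standard results.

- **Extension** (Kirszbraun, 1934). A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **Convex feasibility** (Grötschel et al., 1988). Consider affine or convex quadratic inequalities on an explicitly bounded convex body with a polynomial-time separation oracle. The ellipsoid method minimizes their largest violation to any additive accuracy in polynomial time. We can therefore *solve the system with tolerance $\zeta$*: accept if it is feasible, and accept only if it is feasible after each inequality is relaxed by $\zeta$. The time is polynomial in the system's length and $\log(1/\zeta)$.

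## 3. Reachability Analysis for Lipschitz Nonlinear Systems

Fix

$$\alpha=1/\lceil100/\eta\rceil,\qquad \tau=\alpha\varepsilon/(2L).$$

**Definition 3 (Distance profile).** The profile of a state $x$ is the vector $\pi(x)\in\mathbb R^T$ with entries $\pi_i(x)=\tau^2+\|x-x_i\|^2$. A *label* is a rational vector $s$ with all $s_i\ge\tau^2$. We say that

$$x\text{ fits }s\ \text{ if }\ (1-22\alpha)s\le\pi(x)\le s,\qquad x\text{ dominates }s\ \text{ if }\ \pi(x)\ge(1-33\alpha)s.$$

For inputs, we use the same definitions with $u_i$ in place of $x_i$.

For a positive vector $d\in\mathbb R^T$, let $\mathcal K[d]$ be the tether set with free nodes $p_0,v,v_1,\dots,v_T$ and constraints

$$\|p_0-v\|\le\varepsilon,\quad \|v-v_i\|\le L\sqrt{d_i},\quad \|v_i-y_i\|\le\varepsilon,\quad \|v_i-v_j\|\le L\|z_i-z_j\|. \tag{2}$$

If $z_i=z_j$, we identify $v_i$ with $v_j$ and omit that edge. The first lemma shows that labels determine successors up to the permitted factor.

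**Lemma 1.** Let $s$ be a state label and $a$ an input label.

(a) If $\pi(x)\le s$ and $\pi(u)\le a$, then $\Phi^1(x,u)\subseteq\mathcal K[s+a]$.

(b) If $x$ dominates $s$ and $u$ dominates $a$, then $\mathcal K[s+a]^{1+\alpha}\subseteq\Phi^{1+\eta}(x,u)$.

*Proof.* Put $z=(x,u)$, so that $\pi_i(x)+\pi_i(u)=2\tau^2+\|z-z_i\|^2$. For (a), given $g\in\mathcal M^1$, take $v=g(z)$ and $v_i=g(z_i)$.

For (b), take a placement for $\mathcal K[s+a]^{1+\alpha}$, and let $\lambda=(1+\alpha)/\sqrt{1-33\alpha}$. The assignment

$$(z_i,0)\mapsto v_i,\qquad (z,\sqrt2\,\tau)\mapsto v$$

is $\lambda L$-Lipschitz on a subset of $\mathbb R^{n+m+1}$. Extend it to a map $G$ on that space, and let $g=G(\cdot,0)$. Then $g\in\mathcal M^\lambda$ and

$$\|p_0-g(z)\|\le(1+\alpha)\varepsilon+\sqrt2\,\lambda L\tau\le\lambda(1+\alpha)\varepsilon.$$

Finally, $\lambda(1+\alpha)\le(1+\alpha)^2(1+33\alpha)\le1+\eta$. ∎

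Next, we show that few labels are needed. Lemmas 2 and 3 are stated for states and hold equally for inputs.

**Lemma 2.** Let $B(0,\Omega)$ contain all $x_i$. There is a list $\mathcal L$ of

$$O\big(T(2T+1)^{1/\alpha^2}\,\alpha^{-1}\log(2+\Omega/\tau)\big)$$

labels such that every $x\in B(0,\Omega)$ fits one of them. The list can be generated in time polynomial in this bound, $\Lambda$ and $\log\Omega$.

*Proof.* Let $x_j$ be a sample nearest to $x$, and put $\rho^2=\pi_j(x)$. Choose $r=\tau(1+\alpha)^l$, with an integer $l\ge0$, such that $\rho\le r<(1+\alpha)\rho$. For $x_i\ne x_j$, let $D_i$ be the power of two in $[\|x_i-x_j\|,2\|x_i-x_j\|)$, and put $e_i=(x_i-x_j)/D_i$. For $x_i=x_j$, put $D_i=0$ and $e_i=0$.

Start from $q=0$. While some $i$ satisfies $|\langle x-x_j-q,e_i\rangle|>\alpha r$, add $\pm\alpha r e_i$ to $q$, using the sign of this inner product. Each step decreases $\|x-x_j-q\|^2$ by more than $\alpha^2r^2$. The initial value is at most $r^2$, so there are at most $1/\alpha^2$ steps. With the final $q$, define

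$$\tilde s_i=r^2+\|x_i-x_j\|^2-2\langle q,x_i-x_j\rangle.$$

The same expression with $\rho$ in place of $r$ and $x-x_j$ in place of $q$ equals $\pi_i(x)$. Since $x_j$ is nearest, $\rho\le\sqrt{\pi_i(x)}$ and $D_i\le4\sqrt{\pi_i(x)}$. Therefore

$$|\tilde s_i-\pi_i(x)|\le(2\alpha+\alpha^2)\rho^2+2\alpha rD_i\le11\alpha\,\pi_i(x).$$

Hence $x$ fits $s=\tilde s/(1-11\alpha)$. This vector is determined by $j$, $l$ and the sequence of signed steps. We enumerate all such choices and keep the vectors that are labels. ∎

It remains to decide which labels occur in a successor set. Fitting a label includes lower bounds on distances, so this problem is nonconvex. It becomes convex if the nodes may move into additional dimensions. To bring them back, we fold those dimensions onto a direction that is nearly orthogonal to all relevant vectors. In high dimension this introduces little error. In lower dimension we first locate the point on a grid, which is then small enough to enumerate.

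**Lemma 3.** There is a deterministic test that takes a label $s$ and a tether set $\mathcal K$ with at most $3T^2$ edges, rational fixed nodes and rational squared bounds. It runs in time $T^{O(1/\alpha^2)}$ times a polynomial in the length of its input, and it has the following properties.

(a) If some point of $\mathcal K$ fits $s$, the test accepts.

(b) If the test accepts, some point of $\mathcal K^{1+\alpha}$ dominates $s$. If $\mathcal K$ is a ball given by one edge, this point can be chosen in $\mathcal K$.

*Proof.* Let $E$ be the number of edges, and let $s_j$ be the smallest entry of $s$. Choose a rational $r\in[\sqrt{s_j}/2,\sqrt{s_j}]$, and put

$$\nu=2\lceil\log_2(4(E+T))\rceil,\qquad c=\sqrt{\nu/n},\qquad h=\alpha r/c.$$

*Step 1: Localization.* Every point that fits $s$ lies in $B(x_j,2r)$. We cover this ball by $T^{O(1/\alpha^2)}$ balls of radius $h$.

If $h\ge2r$, the single center $x_j$ suffices. Otherwise $n<4\nu/\alpha^2$, and we use the grid $x_j+\gamma\mathbb Z^n$ with a rational $\gamma\in[h/\sqrt n,2h/\sqrt n]$. Every point of $B(x_j,2r)$ is within $h$ of a grid point $x_j+\gamma k$ with $\|\gamma k\|\le4r$. As $k$ is integral,

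$$\|k\|_1\le\|k\|^2\le R:=16\nu/\alpha^2.$$

We take all centers with $\|k\|_1\le R$. Their number is at most

$$2^n\binom{n+R}{n}\le2^{2n+R}\le2^{24\nu/\alpha^2}=T^{O(1/\alpha^2)}.$$

*Step 2: Lifting.* Allow the free nodes to lie in $\mathbb R^n\times\mathbb R^{J+1}$, and regard all given points as elements of $\mathbb R^n\times\{0\}$. For each center $o$, consider the system

$$(\text{length of }e)^2\le\ell_e^2\ \ \forall e,\qquad \|p_0-o\|^2\le h^2,\qquad \tau^2+\|p_0-x_i\|^2\ge(1-22\alpha)s_i\ \ \forall i. \tag{3}$$

Let the columns of $P$ be the $\mathbb R^n$-components of the free nodes, and let $Y$ be the Gram matrix of the full nodes. The constraints (3) are affine in $(P,Y)$. A pair $(P,Y)$ comes from a placement exactly when $Y\succeq P^\top P$, which is a linear matrix inequality. The paths to the fixed nodes give an explicit bound on $\operatorname{tr}Y$.

We solve (3) with tolerance $\zeta=\alpha^2\min\{r^2,h^2,\min_e\ell_e^2\}$, and we accept if the system is accepted for some center. A placement in $\mathbb R^n$ whose node $p_0$ fits $s$ is feasible for some center. This proves (a).

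*Step 3: Folding.* Suppose that the test accepts, and take a placement that satisfies (3) up to $\zeta$. Write each node as $p=(\bar p,p^\perp)$, and define

$$H=\|p_0^\perp\|,\qquad \chi(p)=\min\{\|p^\perp\|,H\}.$$

The second constraint in (3) gives

$$c^2H^2\le(1+\alpha)\alpha^2r^2. \tag{4}$$

For an edge $e=pp'$, put $b_e=\bar p-\bar p'$ and $\delta_e=|\chi(p)-\chi(p')|$. Since $\chi$ is 1-Lipschitz in $p^\perp$, we have $\|b_e\|^2+\delta_e^2\le\ell_e^2+\zeta$.

There is a unit vector $\xi\in\mathbb R^n$ such that $|\langle b,\xi\rangle|\le c\|b\|$ for each of the $E+T$ vectors $b=b_e$ and $b=\bar p_0-x_i$. Indeed, for uniform $\xi\in\{\pm1/\sqrt n\}^n$, Hoeffding's inequality bounds each failure probability by $2e^{-\nu/2}\le1/(2(E+T))$.

Let $t=\sqrt{\alpha/(\alpha+c^2)}$, and move each node $p$ to $\bar p+t\chi(p)\xi\in\mathbb R^n$. Fixed nodes do not move. The new squared length of $e$ is at most

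$$\|b_e\|^2+2tc\,\delta_e\|b_e\|+t^2\delta_e^2\le(1+\alpha)\|b_e\|^2+t^2\Big(1+\frac{c^2}\alpha\Big)\delta_e^2\le(1+\alpha)^2\ell_e^2.$$

Thus $x=\bar p_0+tH\xi$ belongs to $\mathcal K^{1+\alpha}$.

Now fix $i$. Put $b=\bar p_0-x_i$ and $S=\tau^2+\|b\|^2+H^2$, so that $S\ge(1-23\alpha)s_i$. We use $1-t^2\le c^2/\alpha$ and $2cH\|b\|\le\alpha\|b\|^2+c^2H^2/\alpha$, followed by (4) and $r^2\le s_i$. This gives

$$\pi_i(x)\ge S-(1-t^2)H^2-2cH\|b\|\ge(1-\alpha)S-\frac{2c^2H^2}\alpha\ge(1-27\alpha)s_i.$$

Hence $x$ dominates $s$.

Finally, let $\mathcal K=B(o',\ell)$. Its single edge satisfies $\|b_e\|^2+H^2\le(\ell+\alpha r)^2$, so

$$\|x-o'\|\le\ell+\alpha r+cH\le\ell+3\alpha r.$$

Projection onto $\mathcal K$ therefore moves $x$ by at most $3\alpha r$. The function $\sqrt{\pi_i}$ is 1-Lipschitz, so the projected point has $\pi_i\ge(\sqrt{1-27\alpha}-3\alpha)^2s_i\ge(1-33\alpha)s_i$. ∎

The random vector appears only in the analysis, so the test is deterministic. For a ball of radius zero, including the case $m=0$, we check directly whether its point fits $s$.

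We can now state the algorithm. Since $\Phi^1(z)\subseteq B(y_1,2\varepsilon+L\|z-z_1\|)$, we can compute a radius $\Omega$ with $\log\Omega\le\Lambda^{O(1)}$ that bounds the data, all $\mathcal U_k$, and all $\mathcal P_k^1$ with $k\le N$. We form the lists of state and input labels from Lemma 2. Let $\operatorname{Acc}(\mathcal K)$ denote the labels in the appropriate list that the test accepts for $\mathcal K$. Starting from $\hat{\mathcal R}_0=\mathcal X_0$ and $S_0=\operatorname{Acc}(\mathcal X_0)$, and with $A_k=\operatorname{Acc}(\mathcal U_k)$, we compute

$$\hat{\mathcal R}_{k+1}=\bigcup_{s\in S_k,\ a\in A_k}\mathcal K[s+a],\qquad S_{k+1}=\bigcup_{s\in S_k,\ a\in A_k}\operatorname{Acc}(\mathcal K[s+a]). \tag{5}$$

**Theorem 1.** Under Assumptions 1 and 2, the recursion (5) runs in time $\Lambda^{O(1)}T^{O(1/\eta^2)}$, with absolute implied constants, and

$$\mathcal R_k\subseteq\mathcal P_k^1\subseteq\hat{\mathcal R}_k\subseteq\mathcal P_k^{1+\eta},\qquad k=0,\dots,N.$$

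*Proof.* We prove two statements by induction on $k$.

1. Every point of $\mathcal P_k^1$ fits a label in $S_k$.
2. Every label in $S_k$ is dominated by a point of $\mathcal P_k^{1+\eta}$.

For $k=0$, they follow from Lemmas 2 and 3. The same lemmas show that every point of $\mathcal U_k$ fits a label in $A_k$, and that every label in $A_k$ is dominated by a point of $\mathcal U_k$.

Let $x^+\in\Phi^1(x,u)$ with $x\in\mathcal P_k^1$ and $u\in\mathcal U_k$. Choose $s\in S_k$ and $a\in A_k$ that $x$ and $u$ fit. By Lemma 1(a), $x^+\in\mathcal K[s+a]\subseteq\hat{\mathcal R}_{k+1}$. By Lemma 2, $x^+$ fits a listed label, and Lemma 3(a) puts that label in $S_{k+1}$. This proves the first statement for $k+1$, together with $\mathcal P_{k+1}^1\subseteq\hat{\mathcal R}_{k+1}$.

Conversely, any $s\in S_k$ and $a\in A_k$ are dominated by some $x\in\mathcal P_k^{1+\eta}$ and $u\in\mathcal U_k$. Lemma 1(b) gives

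$$\mathcal K[s+a]^{1+\alpha}\subseteq\mathcal P_{k+1}^{1+\eta}. \tag{6}$$

Hence $\hat{\mathcal R}_{k+1}\subseteq\mathcal P_{k+1}^{1+\eta}$. The second statement for $k+1$ follows from (6) and Lemma 3(b).

Each list has $\Lambda^{O(1)}T^{O(1/\eta^2)}$ labels, whose lengths are polynomial in $\Lambda$ and $1/\eta$. Each time step runs one test per input label and at most one per triple of labels. This gives the running time. ∎

**Remark 1.** The sets $\mathcal U_k$ may be zonotopes at the cost of a further factor $O(1/\eta)^m$. To test an input label $a$, define $j$ and $r$ as in Lemma 3, and cover $B(u_j,2r)$ by balls of radius $\alpha r$. Accept if some center $o$ has $\pi(o)\ge(1-24\alpha)a$ and lies within $\alpha r$ of $\mathcal U_k$, allowing a further error $\alpha r$ in this distance. Since $\sqrt{\pi_i}$ is 1-Lipschitz, every label that a point of $\mathcal U_k$ fits is accepted, and every accepted label is dominated by a point of $\mathcal U_k$.

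**Remark 2.** Theorem 1 controls the conservatism in $L$ and $\varepsilon$, and it does not bound a Hausdorff distance. It also cannot make poor data informative, because $\mathcal P_k^1$ itself may be large. It shows that whatever set propagation can certify with a fixed relative margin in these bounds can be certified in polynomial time.

## 4. Safety Verification and Control

Let $\mathcal S$ be a bounded polytope given by inequalities, and let $\mathcal U_k=\mathcal U$ for all $k$.

**Definition 4 (Certificate).** A set $\mathcal C$ with $\mathcal X_0\subseteq\mathcal C\subseteq\mathcal S$ is a *$\kappa$-certificate for verification* if $\Phi^\kappa(x,u)\subseteq\mathcal C$ for all $x\in\mathcal C$ and all $u\in\mathcal U$. It is a *$\kappa$-certificate for control* if each $x\in\mathcal C$ has some $u\in\mathcal U$ with this property.

A 1-certificate proves that (1) stays in $\mathcal S$ forever, under all inputs or under a state feedback, respectively. The shape of $\mathcal C$ is unrestricted. In particular, the definition covers the invariant sublevel set of any barrier function common to all consistent models.

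**Theorem 2.** Let Assumption 1 hold, and let $\mathcal X_0$ be a ball. Let $\mathcal U$ be a ball in the case of verification, and a ball or a zonotope in the case of control. A deterministic algorithm with running time $\Lambda^{O(1)}T^{O(1/\eta^2)}$ either returns a 1-certificate or correctly reports that no $(1+\eta)$-certificate exists. In the case of control, it returns the certificate together with a state feedback that renders it invariant and can be evaluated within the same time bound.

*Proof.* We first need a *half-space test*. Given $\mathcal K=\mathcal K[d]$ and a closed half-space $\mathcal H$, solve (2) together with $p_0\in\mathcal H$. Choose the tolerance so that edge lengths are within a factor $1+\alpha/2$ of their bounds and $p_0$ is within $\alpha\varepsilon/4$ of $\mathcal H$. The test accepts if $\mathcal K$ meets $\mathcal H$. If it accepts, moving $p_0$ by $\alpha\varepsilon/2$ shows that $\mathcal K^{1+\alpha}$ meets the interior of $\mathcal H$.

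Call $\mathcal K$ *cleared* if this test rejects the outer half-space of every inequality of $\mathcal S$. Then

$$\mathcal K^{1+\alpha}\subseteq\mathcal S\ \Longrightarrow\ \mathcal K\text{ is cleared}\ \Longrightarrow\ \mathcal K\subseteq\mathcal S.$$

Form the lists of labels with a radius $\Omega$ that bounds $\mathcal S$, $\mathcal U$ and the data.

*Control.* For each listed input label $a'$, minimize the convex function $\max_i\pi_i(u)/a'_i$ over $\mathcal U$ to accuracy $\alpha$. If the point found has value at most $1+\alpha$, put $a=(1+\alpha)a'$ into a set $A$, and call the point $u_a$. Thus $u_a\in\mathcal U$ and $\pi(u_a)\le a$. Every $u\in\mathcal U$ fits some $a'$, and it then dominates the corresponding $a\in A$.

Let $G$ be the largest set of listed state labels with the following property: for each $s\in G$, there is $a\in A$ such that

$$\mathcal K[s+a]\text{ is cleared}\quad\text{and}\quad\operatorname{Acc}(\mathcal K[s+a])\subseteq G. \tag{7}$$

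We find $G$ within the time bound by repeatedly deleting labels that violate this property. We declare success if $\mathcal X_0\subseteq\mathcal S$ and $\operatorname{Acc}(\mathcal X_0)\subseteq G$.

In case of success, let $\mathcal C$ consist of the points of $\mathcal S$ that fit a label in $G$. It contains $\mathcal X_0$. At a point $x\in\mathcal C$, choose the first $s\in G$ that $x$ fits, and apply $u_a$ with $a$ as in (7). Then $\Phi^1(x,u_a)\subseteq\mathcal K[s+a]\subseteq\mathcal S$. By Lemmas 2 and 3(a), each point of $\mathcal K[s+a]$ fits an accepted label, which lies in $G$. Thus $\mathcal C$ is a 1-certificate.

Conversely, let $\mathcal C^*$ be a $(1+\eta)$-certificate, and let $G^*$ consist of the listed labels dominated by a point of $\mathcal C^*$. Take $s\in G^*$, a point $x\in\mathcal C^*$ that dominates it, and $u\in\mathcal U$ with $\Phi^{1+\eta}(x,u)\subseteq\mathcal C^*$. Let $a\in A$ be dominated by $u$. Lemma 1(b) gives $\mathcal K[s+a]^{1+\alpha}\subseteq\mathcal C^*$. Hence $\mathcal K[s+a]$ is cleared, and its accepted labels lie in $G^*$ by Lemma 3(b). Therefore $G^*\subseteq G$. Also $\operatorname{Acc}(\mathcal X_0)\subseteq G^*$, so the algorithm succeeds.

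*Verification.* Take $A=\operatorname{Acc}(\mathcal U)$, and require (7) for every $a\in A$. The proof that $\mathcal C$ is a certificate applies because every $u\in\mathcal U$ fits some $a\in A$. The converse applies because every $a\in A$ is dominated by some $u\in\mathcal U$. ∎

## 5. Lower Bounds

We state the lower bounds for a decision problem, so that they hold for every set representation.

**Definition 5 (The problem $\mathrm{REACH}_\kappa$).** Given consistent data, the bounds and sets of Section 2, a horizon $N$ and a closed half-space $\mathcal H$, answer yes if $\mathcal P_N^1$ meets $\mathcal H$, and answer no if $\mathcal P_N^\kappa$ misses $\mathcal H$. Otherwise either answer is allowed.

Under Assumptions 1 and 2, Theorem 1, the inclusion (6) and the half-space test solve $\mathrm{REACH}_{1+\eta}$ in time $\Lambda^{O(1)}T^{O(1/\eta^2)}$.

We use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in the following form. There are constants $c,\gamma,B>0$ such that no algorithm with running time $O(2^{cn})$ distinguishes satisfiable 3-CNF formulas from those in which every assignment falsifies at least $\gamma n$ clauses. Here the formulas have $n$ variables, each occurring at most $B$ times. The bound on occurrences is obtained by the standard expander reduction (Papadimitriou and Yannakakis, 1991).

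**Theorem 3.** Assume Gap-ETH. There is $c_0>0$ such that, for every sufficiently small rational $\eta>0$, no algorithm solves $\mathrm{REACH}_{1+\eta}$ in time $O(\Lambda^{c_0/\eta^2})$. This holds under Assumptions 1 and 2, even with $N=1$ and $m=0$.

*Proof.* By adding unused variables, we may assume that $n$ is a perfect square. Represent assignments by vectors in $\{\pm1\}^n$. Consider the inequalities $\pm(x)_l\le1$ for all coordinates, and, for each clause, the inequality stating that its three literals sum to at least $-1$. Write them as

$$\langle b_j,x\rangle\le1,\qquad j=1,\dots,M.$$

With $B'=B+2$, we have $2n\le M\le B'n$. The matrix with rows $b_j$ has absolute row sums at most 3 and absolute column sums at most $B'$. Its spectral norm is thus at most $\sqrt{3B'}$.

*Construction.* Fix an integer $\beta\ge1$, and put $q=6B'^2\beta^2$. Split the inequalities into $q$ groups of size at most $\sigma=\lceil M/q\rceil$. For $n\ge q$, we have $2n/q\le\sigma\le2B'n/q$.

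A *weight* is a nonnegative integer vector $\omega\in\mathbb Z^M$ that is supported in one group and satisfies $\|\omega\|^2\le\sigma$. Since $\|\omega\|_1\le\sigma$, there are at most $q4^\sigma$ weights. Define

$$x_\omega=\beta\sum_j\omega_jb_j,\qquad \rho_\omega^2=n+\|x_\omega\|^2-2\beta\|\omega\|_1,\qquad \phi(x)=\min_\omega\big(\|x-x_\omega\|-\rho_\omega\big).$$

The choice of $q$ gives $\|x_\omega\|^2\le n$ and $0\le\rho_\omega^2\le2n$. Expanding the square yields

$$\rho_\omega^2-\|x-x_\omega\|^2=n-\|x\|^2+2\beta\sum_j\omega_j(\langle b_j,x\rangle-1). \tag{8}$$

Take $L=1$, $\varepsilon=\eta\sqrt n$, $\mathcal X_0=B(0,\sqrt n)$ and $\mathcal H=\{x\mid(x)_1\ge0\}$. The data are the points $x_\omega$, with rational successors within $\varepsilon$ of $\phi(x_\omega)e_1$, where $e_1$ is the first unit vector. The map $\phi e_1$ belongs to $\mathcal M^1$.

*Satisfiable formulas.* If $\xi$ is a satisfying assignment, (8) is nonpositive at $x=\xi$ for every weight. Hence $\phi(\xi)\ge0$, and $\mathcal P_1^1$ meets $\mathcal H$.

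*Converse.* Suppose that $\Phi^{1+\eta}(x)$ meets $\mathcal H$ for some $x\in\mathcal X_0$. For every weight, $\phi(x_\omega)\le-\rho_\omega$, and so

$$0\le-\rho_\omega+5\varepsilon+(1+\eta)\|x-x_\omega\|\le\|x-x_\omega\|-\rho_\omega+7\eta\sqrt n.$$

Therefore (8) is at most $14\eta\sqrt n\,\rho_\omega\le20\eta n$. The weight $\omega=0$ gives $n-\|x\|^2\le20\eta n$.

Let $v_j=\max\{0,\langle b_j,x\rangle-1\}$ be the violations at $x$. The restriction of a weight to the support of $v$ is again a weight. Hence

$$\langle\omega,v\rangle\le\Theta:=10\eta n/\beta\qquad\text{for every weight }\omega.$$

Put $\mu=2q\Theta/n=120B'^2\beta\eta$, and suppose that $\mu\le1$. Then $2\Theta<\sigma$.

Let $v'$ be the restriction of $v$ to one group, multiplied by any number in $[0,1]$. If $\|v'\|^2\le\sigma$, then $\lfloor v'\rfloor$ and the indicator vector of the group are both weights. Their sum is at least $v'$, so $\|v'\|^2\le2\Theta$. In particular, $\|v'\|^2=\sigma$ is impossible for every multiplier. The unscaled restriction therefore has squared norm below $\sigma$, and hence at most $2\Theta$. Summing over the groups gives $\|v\|^2\le\mu n$.

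Let $x'$ be the projection of $x$ onto $[-1,1]^n$, and let $\xi\in\{\pm1\}^n$ agree with $x$ in sign. Then $\|x-x'\|^2\le\mu n$, and

$$\|\xi-x'\|^2\le n-\|x'\|^2\le20\eta n+2\sqrt\mu\,n\le3\sqrt\mu\,n.$$

Thus $\|\xi-x\|\le3\mu^{1/4}\sqrt n$. The violation vector of $\xi$ consequently has norm at most $(1+3\sqrt{3B'})\mu^{1/4}\sqrt n$. Each false clause contributes an entry equal to 2. So $\xi$ falsifies fewer than $\gamma n$ clauses whenever $\mu\le\mu_0$, for a constant $\mu_0\in(0,1]$ that depends only on $B$ and $\gamma$.

Choose $\beta=\lfloor\mu_0/(120B'^2\eta)\rfloor$. For fixed small $\eta$ and large $n$, the instance has length $2^{O(\eta^2n)}$ and is constructed in time $2^{O(\eta^2n)}$. The implied constants do not depend on $\eta$. For small enough $c_0$, the stated running time would contradict Gap-ETH. ∎

We finally examine the restrictions in Theorem 1. One concerns the benchmark: set propagation allows the model to change at each step. Let $\mathcal E_N^\kappa\subseteq\mathcal P_N^\kappa$ be the union, over fixed $g\in\mathcal M^\kappa$, of the reachable sets at time $N$ with noise bound $\kappa\varepsilon$. Exact set propagation for parametric models is studied by Zhang et al. (2026). For Lipschitz models, keeping the model fixed rules out an approximation scheme even in the plane.

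**Theorem 4.** Unless P = NP, none of the following variants of $\mathrm{REACH}_\kappa$ can be solved in polynomial time, even with $m=0$.

(a) All norms and balls refer to the maximum norm, $N=1$, and $1\le\kappa<2$.

(b) The norm is Euclidean, $\mathcal X_0$ is a zonotope, $N=1$, and $1\le\kappa<\sqrt{\pi/2}$.

(c) Assumptions 1 and 2 hold, $\mathcal E_N$ replaces $\mathcal P_N$, $n=2$, and $1\le\kappa<2$.

*Proof.* (a) Take a 3-CNF formula with distinct variables in each clause. Let $x_i\in\{0,\pm1\}^n$ be the partial assignment that falsifies clause $i$. Put $y_i=0$, $L=1$, $\mathcal X_0=[-1,1]^n$ and $\mathcal H=\{(x)_1\ge2\}$.

A satisfying assignment is at distance 2 from every $x_i$. The consistent map $x\mapsto\min_i\|x-x_i\|_\infty e_1$ sends it into $\mathcal H$. If the formula is unsatisfiable, the signs of any $x\in\mathcal X_0$ falsify some clause $i$, and then $\|x-x_i\|_\infty\le1$. So all points of $\mathcal P_1^\kappa$ have norm at most $\kappa(1+2\varepsilon)$, which is below 2 for small $\varepsilon$.

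(b) Let the data consist of copies of the transition $0\mapsto0$, let $L=1$, and let $\mathcal X_0=G[-1,1]^p$. Then $\mathcal P_1^\kappa$ is the centered ball of radius $\kappa(2\varepsilon+\max_{\xi\in\{\pm1\}^p}\|G\xi\|)$. With small $\varepsilon$, bisection over $\mathcal H$ would approximate $\max_\xi\xi^\top G^\top G\xi$ within a constant factor below $\pi/2$. This is NP-hard (Briët et al., 2017).

(c) We encode 3-SAT as a path problem with forbidden pairs, following the idea of Gabow et al. (1976). The construction uses $M$ *sites*, with $M$ polynomial in the size of the formula. Let $L=CM$ for a large integer $C=C(\kappa)$, and put $D=100ML$ and $\varepsilon=1/L$. Constants in $O(\cdot)$ are absolute.

*Sites.* Site $j$ has an open disc of radius 2 about $o_j=(D,100Lj)$. The *depth* of a point $x$ in this disc is $2-\|x-o_j\|$. The *deep entry* of the site is $o_j$, and its *shallow entry* is the point of depth 1 on the segment $[0,o_j]$. Its *exits* are among the points

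$$c_j+(0,\theta(L-2)),\qquad\theta\in\{-1,1,2\},\qquad c_j=(1,1)-o_j.$$

Each exit $e$ is wired to a point $\operatorname{next}(e)$, which is an entry or the goal $(2D,0)$. The wiring is as follows.

- Each literal occurrence has a site with a *low* exit ($\theta=-1$) and a *high* exit ($\theta=2$).
- Each variable has a site with one exit per truth value. That exit starts a chain through the sites of all occurrences made false by this value. The chain uses shallow entries and low exits. It ends at the next variable, or at the first clause after the last variable. Extra sites with only a low exit give the two chains equal length.
- Each clause has a site with three exits, wired to the deep entries of its three occurrences. Their high exits are wired to the next clause, or to the goal after the last clause.

Variable and clause sites are entered at their deep entries. Let $\mathcal X_0$ be the entry of the first variable, and let $\mathcal H=\{(x)_1\ge2D\}$.

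*Data.* Let $g_0(x)=-(x-(1,1))_+$, where the positive part is entrywise, and put

$$g(x)=g_0(x)+\sum_e\Big(1-\frac{\|x-e\|}{200M}\Big)_+\operatorname{next}(e).$$

The supports of the summands, which we call *bumps*, are disjoint and lie where $g_0=0$. Since $\|\operatorname{next}(e)\|\le2D$, the map $g$ is $L$-Lipschitz. The data are the points of a grid of mesh $L^{-2}$ in $[-3D,3D]^2$ that lie outside the discs. Their successors are the values of $g$, rounded within $\varepsilon$. There are polynomially many of them.

*Satisfiable formulas.* A satisfying assignment gives a route to the goal that visits each site at most once. All such routes have the same number of steps, which we take as $N$. Define $f=g$ at the data points, and let $f$ send each entry on the route to the exit taken there.

For such an entry $p$ of depth $t$, we have $\|f(p)-g_0(p)\|\le(L-1)t$. Every data point is at distance at least $t$ from $p$, and $g_0$ is 1-Lipschitz. This verifies the $L$-Lipschitz condition between $p$ and the data points outside the bumps. The bumps and the other entries on the route are at distance at least $90L$ from $p$, and their images differ from $f(p)$ by at most $4D\le90L^2$. So $f$ extends to a member of $\mathcal M^1$, and $\mathcal E_N^1$ contains the goal.

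*Converse.* Consider a trajectory of a fixed $f\in\mathcal M^\kappa$. At a point $x$ of the square outside the discs, the successor is within $O(1/L)$ of $g(x)$. At depth $t$ in disc $j$, the successor is within $\kappa Lt+O(1)$ of $c_j$.

Call a state *lost* if it lies in the square, has both coordinates at most 1, and is outside the bumps. After a lost state, the trajectory stays within $O(1/L)$ of the origin. A state in disc $j$ moves to a lost state or into a bump of site $j$. A state in the bump of $e$ moves to within $O(1/L)$ of the segment $[0,\operatorname{next}(e)]$. If it then lies in a disc, this is the disc of $\operatorname{next}(e)$. Otherwise its successor is within $O(1)$ of $[0,-\operatorname{next}(e)]$ and is lost. A trajectory that reaches $\mathcal H$ therefore follows the wiring, entering each site no deeper than the prescribed entry, up to $O(1/L)$.

Two further facts hold for large $C$.

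1. A shallow entry cannot be followed by a high exit, because $\kappa L+O(M)<2L$.
2. A trajectory cannot use both exits of an occurrence. Either exit requires depth at least $1/\kappa-O(M/L)$, and both visits lie within $O(1/L)$ of the same radius of the disc. The visits are thus at most $2-1/\kappa+O(M/L)$ apart. Their successors differ by at most $(2\kappa-1)L+O(M)$, whereas the two bumps are $3L-O(M)$ apart.

By the first fact, before the trajectory first reaches a clause, it selects an assignment and uses the low exit of every false occurrence. To reach the goal, it must use a high exit in every clause. By the second fact, these exits belong to true occurrences. The assignment therefore satisfies the formula. ∎

## 6. Conclusion

For Euclidean Lipschitz systems with ball-shaped noise, initial and input sets, the tightest data-driven set propagation can be computed in polynomial time up to any fixed relative margin in the Lipschitz and noise bounds. The method needs no covering radius, and the margin does not grow with the horizon. It also finds invariant sets and safe controllers within bounded polytopes. Under Gap-ETH, the order $1/\eta^2$ of its exponent is optimal. Continuous-time systems, and Lipschitz residuals around a known linear model, are not covered, because their successors are not determined by distance profiles alone.
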